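# Global Convergence of EM for Mixtures of Two Logistic Experts: An Orthogonality Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Maximization (EM) for a symmetric mixture of two logistic experts is known to be Mirror Descent on a non-convex likelihood. This guarantees recovery only from a starting point in a convex region around the true parameters. In this paper we remove that requirement. For Gaussian inputs and a gate orthogonal to the expert, we prove that every critical point of the population loss is a global minimizer or a strict saddle, at every signal-to-noise ratio (SNR). Randomly initialized EM then learns the gate and the expert jointly, to accuracy $\epsilon$ in dimension $d$, in $O(\log(d/\epsilon))$ iterations. Polynomially many samples suffice. Orthogonality is the exact condition for such a theorem: at every other angle between linearly independent vectors, some choice of norms creates a spurious attracting fixed point. Finally, we determine the order of the missing information at high SNR. The contraction factor of EM is $\Theta(1/\mathrm{SNR})$, while that of optimally tuned gradient descent is $1-O(1/\mathrm{SNR}^2)$.

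## 1 Introduction

A Mixture of Experts (MoE) [JJNH91] predicts by letting a gate assign each input to one of several simple models. Training is circular: the experts depend on the data that the gate sends them, and the gate depends on which expert fits best. EM [DLR77, JJ94] is the classical way to handle this, and the basic question is whether it finds the true model from an uninformed start.

Fruytier, Mokhtari and Sanghavi [FMS24] showed that EM for MoE is projected Mirror Descent. They singled out the Symmetric Mixture of Logistic Experts (SymMoLogE) as a classification model that needs no projection. Their recovery guarantees assume that EM starts in a convex region containing the truth. Their experiments with logistic experts suggest more, since randomly initialized EM succeeds and needs fewer iterations than Gradient Descent (GD). We give a theory of both effects for SymMoLogE.

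**Main Contributions:**

1) In Theorem 4.1, we show that the loss has no spurious local minimum when the gate and the expert are orthogonal. Their norms are arbitrary.

2) In Theorem 4.2, we prove that unmodified EM converges to the true model from almost every starting point. From a Gaussian start it enters its linear phase in $O(\log d)$ iterations. We also give a finite-sample version.

3) In Theorem 4.3, we prove that both results fail, for suitable norms, at every other angle in $(0,\pi)$.

4) In Theorem 5.1, we bound the top eigenvalue of the Missing Information Matrix (MIM) from both sides and separate EM from GD and Gradient EM.

### 1.1 Related Work

For mixtures without a gate, a general local theory of EM was developed in [BWY17]. Global convergence is known for two symmetric Gaussians [XHM16, DTZ17, WZ21] and for two symmetric linear regressions [KQC+19]. It can fail for three Gaussians [JZB+16]. In these models the M-step is explicit and the mixing weights do not depend on the input. SymMoLogE has neither property.

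For MoE, local convergence of EM goes back to [JX95]. The Mirror Descent view originates in [KKS21] and was extended to MoE in [FMS24]. Existing global results use other procedures. Makkuva et al. [MVKO19] recover the experts by tensor decomposition and apply EM only to the gate, which they assume orthogonal to the experts. Liao and Kyrillidis [LK25] study over-parameterized gradient flow on the squared loss, with cubic experts and an orthonormal teacher. Candocia, Varma and Davenport [CVD26] analyze joint gradient EM for linear experts, using over-parameterization, well-separated input clusters and a least-squares warm start.

For classification experts, there are spectral methods for ungated mixtures [SIM14] and statistical rates for the maximum likelihood estimator [NANH24]. We know of no earlier guarantee that likelihood training recovers a mixture of logistic experts from a random start. Ours needs no separation, warm start or over-parameterization.

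Our tools include Gaussian scale mixtures [AM74], Price's theorem [Pri58] and a convexity theorem of Ball [Bal88]. The analysis of the iterates adapts ideas from saddle avoidance [LPP+19] and from the Łojasiewicz method [AMA05].

## 2 Mixture of Two Logistic Experts

**Data Generation Model:** The input is $x\sim\mathcal N(0,I_d)$. The latent variable $z\in\{\pm1\}$ and the label $y\in\{\pm1\}$ satisfy
$$\mathbb E[z\mid x]=\tanh(u^*\cdot x),\qquad \mathbb E[y\mid x,z]=z\tanh(v^*\cdot x).$$
This is the SymMoLogE of [FMS24], with gate $w^*=2u^*$ and expert $\beta^*=2v^*$. The norms $a=|u^*|>0$ and $b=|v^*|>0$ are the SNRs of the gate and the expert. For $\theta=(u,v)$, put
$$h_\theta(x)=\tanh(u\cdot x)\tanh(v\cdot x),\qquad f(x)=h_{\theta^*}(x)=\mathbb E[y\mid x].$$
The four points of $\Theta^*=\{\pm(u^*,v^*),\pm(v^*,u^*)\}$ give the same law of $(x,y)$. Recovery therefore means convergence to $\Theta^*$.

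**Maximum Likelihood Loss:** Write $\operatorname{lc}=\log\cosh$ and $A_0(u)=\mathbb E\operatorname{lc}(u\cdot x)$. Up to a constant, the negative log-likelihood is
$$\mathcal L(\theta)=-\mathbb E\log(1+yh_\theta(x))=A(\theta)-\Psi(\theta),$$
where
$$A(\theta)=A_0(u)+A_0(v),\qquad \Psi(\theta)=\mathbb E\operatorname{lc}((u+yv)\cdot x).$$

## 3 EM for Mixtures of Logistic Experts

The posterior mean of $z$ is $\tanh((u+yv)\cdot x)$. Hence the EM update $\theta^{t+1}=T\theta^t$ is given by
$$\nabla A(T\theta)=\nabla\Psi(\theta)=\nabla A(\theta)-\nabla\mathcal L(\theta).\tag{1}$$
This is the Mirror Descent step of [FMS24, Theorem 5.1]. *Sample EM* replaces the expectations in $A$ and $\Psi$ by averages over one set of $n$ observations.

The map $\nabla A_0$ is a diffeomorphism onto the open ball of radius $\sqrt{2/\pi}$, which contains both blocks of $\nabla\Psi$. Moreover, $0\prec\nabla^2A\preceq I$ and $\nabla^2\Psi\succ0$. So $T$ is a well-defined injective local diffeomorphism. With $D_A$ the Bregman divergence of $A$, convexity of $\Psi$ gives
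$$\mathcal L(\theta)-\mathcal L(T\theta)\ge D_A(\theta,T\theta)\ge\tfrac12|\nabla\mathcal L(\theta)|^2.\tag{2}$$
At a critical point, the Jacobian of $T$ is the MIM,
$$M(\theta)=(\nabla^2A)^{-1}\nabla^2\Psi=I-(\nabla^2A)^{-1}\nabla^2\mathcal L.\tag{3}$$
It is self-adjoint for the inner product defined by $\nabla^2A(\theta)$, and its eigenvalues are positive.

## 4 Main Result

A critical point is a *strict saddle* if its Hessian has a negative eigenvalue.

**Theorem 4.1 (Landscape).** *Let $d\ge3$ and $u^*\perp v^*$, with any $a,b>0$. The Hessian of $\mathcal L$ is positive definite on $\Theta^*$, and every other critical point is a strict saddle.*

*Proof sketch.* Take $u^*=ae_1$ and $v^*=be_2$, and put $p=u+v$ and $q=u-v$. Writing each $\tanh$ as a Gaussian scale mixture makes the gradient and the Hessian explicit. We then distinguish three kinds of critical points.

- If $p_1p_2>0>q_1q_2$, monotonicity arguments force $\theta\in\Theta^*$.
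- If this sign pattern fails and $u,v$ lie in the plane of $e_1,e_2$, there is negative curvature normal to the plane.
- If the pattern fails and $u,v$ leave the plane, then, apart from simple boundary cases, a rigid rotation of the pair has negative curvature.

The full proof is in Appendix A. ∎

### 4.1 Convergence Guarantees

Theorem 4.1 does not by itself imply convergence. The sublevel sets of $\mathcal L$ can be unbounded, the saddles are not isolated, and $\mathcal L$ is not analytic everywhere. Appendix B handles these difficulties.

**Theorem 4.2 (Global convergence of EM).** *Let $d\ge4$ and $u^*\perp v^*$. There is a constant $C$, depending only on $a$ and $b$, for which the following hold. Here $\delta\in(0,1/2)$ and $t_0=C\log(d/\delta)$.*

1) ***Almost every start.*** *For Lebesgue-almost every $\theta^0$, EM converges linearly to a point of $\Theta^*$.*

2) ***Random start.*** *If $\theta^0\sim\mathcal N(0,I_{2d}/d)$, then with probability at least $1-\delta-e^{-d}$,*
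$$\operatorname{dist}(\theta^t,\Theta^*)\le e^{-(t-t_0)/C}\qquad\text{for all }t\ge t_0.$$

3) ***Finite samples.*** *If $n\ge(d/\delta)^C$, then with probability at least $1-2\delta-e^{-d}$, sample EM from the same start satisfies*
$$\operatorname{dist}(\hat\theta^t,\Theta^*)\le e^{-(t-t_0)/C}+C\sqrt{d\log n/n}\qquad\text{for all }t\ge t_0.$$

The next result, proved in Appendix C, shows that orthogonality cannot be dropped.

**Theorem 4.3 (Necessity of orthogonality).** *Let $d\ge2$ and fix any angle in $(0,\pi)\setminus\{\pi/2\}$ between $u^*$ and $v^*$. There are $a,b>0$ for which $\mathcal L$ has a non-global local minimizer with positive definite Hessian. EM converges to it from an open set of starting points.*

### 4.2 Discussion of Main Result

First, the theorems form a dichotomy. For $d\ge4$ and fixed linearly independent directions of $u^*$ and $v^*$, EM succeeds from almost every start at all SNRs if and only if the directions are orthogonal. Orthogonality is assumed in [MVKO19, LK25] to make the analysis possible. In the present model it is a real boundary.

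Second, the failure has a simple form. At the spurious minimizer, the longer of the two fitted vectors points along the shorter true vector, and conversely. At a right angle this configuration is never stable.

Third, our constants come partly from compactness, so their dependence on $a$ and $b$ is not explicit. The sample size is polynomial in $d$ for fixed SNRs, and we do not claim that its exponent is optimal.

## 5 Missing Information and the SNR

In [FMS24, Appendix B], the local rate is reduced to the top eigenvalue of the MIM, which is then bounded for scalar inputs. For orthogonal parameters we find its order for all $d\ge3$. Recall that Gradient EM is GD with one step size for $u$ and another for $v$.

**Theorem 5.1.** *Let $d\ge3$, $u^*\perp v^*$ and $a,b\ge1$. For absolute constants $c,C>0$,*
$$\frac{c}{\min(a,b)}\le\lambda_{\max}(M(\theta^*))\le\frac{C}{\min(a,b)}.$$
*For every choice of constant step sizes, the Jacobian of GD or Gradient EM at $\theta^*$ has spectral radius at least $1-C/\max(a,b)^2$.*

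For large $a=b$, the local phase of EM therefore takes $O(\log(1/\epsilon)/\log a)$ iterations. The gradient methods need $\Omega(a^2\log(1/\epsilon))$ in the worst case. This comparison counts iterations, and an EM iteration solves two convex problems. The proof is in Appendix D.

## 6 Conclusion

We proved that EM learns a symmetric mixture of two logistic experts from a random start at every SNR when the gate and the expert are orthogonal. No other angle in $(0,\pi)$ has this property. It remains open which SNRs allow global convergence at a given oblique angle, and whether nearly linear sample size suffices.

---

# Appendix

### Notations

Except in Appendix C, $u^*=ae_1$ and $v^*=be_2$. We always write $p=u+v$ and $q=u-v$. A vector splits as $p=(p_\parallel,p_\perp)$ with $p_\parallel=(p_1,p_2)$. We call $\theta$ *planar* if $p_\perp=q_\perp=0$. Inequalities between vectors are coordinatewise.

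For a standard normal $G$, put $\kappa(V)=\mathbb E\operatorname{sech}^2(\sqrt V G)$ and $\kappa_u=\kappa(|u|^2)$. By Stein's lemma, $\nabla A_0(u)=\kappa_uu$. The *elasticity* of a positive function $\phi(s)$ is $s\phi'(s)/\phi(s)$. Positive constants $c,C$ may change from line to line.

## A The Landscape: Proof of Theorem 4.1

### A.1 Scale Mixture Representations

Let $\Phi(p)=\mathbb E[f(x)\operatorname{lc}(p\cdot x)]$ and $\mathcal L_0=-\frac12\mathbb E\log(1-h_\theta^2)$. Averaging over $y$ gives
$$2\mathcal L=\underbrace{2A_0(u)+2A_0(v)-A_0(p)-A_0(q)}_{2\mathcal L_0}-\Phi(p)+\Phi(q).\tag{4}$$

Let $\sigma=\sum_{k\ge1}E_k/(2k^2)$, where the $E_k$ are independent standard exponentials. All positive and negative moments of $\sigma$ are finite. By the product formula for $\sinh$, the variable $\sqrt\sigma G$ has characteristic function $(\pi s/2)/\sinh(\pi s/2)$, and hence density $\frac12\operatorname{sech}^2$ [AM74]. Therefore
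$$\tanh s=\mathbb E\operatorname{sign}(s+\sqrt\sigma G),\qquad \operatorname{lc}s=\mathbb E|s+\sqrt\sigma G|-\text{const},\qquad\kappa(V)=\sqrt{2/\pi}\;\mathbb E(\sigma+V)^{-1/2}.\tag{5}$$

**Lemma A.1.** *We have $\kappa'<0<\kappa+V\kappa'$. The ratio $|\kappa'|/(\kappa+V\kappa')$ is decreasing, and $s\mapsto1/\kappa(s^2)$ is convex.*

*Proof.* The signs follow from (5). Cauchy–Schwarz in (5) gives $\kappa\kappa''\ge3\kappa'^2$. The reciprocal of the ratio is $\kappa/|\kappa'|-V$, with derivative $\kappa\kappa''/\kappa'^2-2>0$.

Ball's theorem [Bal88] states that $\xi\mapsto(\int_0^\infty F(r\xi)\,dr)^{-1}$ is a norm when $F$ is even and log-concave with finite positive integral. Apply it to $F(\xi)=e^{-\xi_1^2/2}\operatorname{sech}^2\xi_2$ on the line $\xi=(1,s)$. ∎

Take independent copies $\sigma,\sigma_1,\sigma_2$ and set
$$\rho_1=\frac{a}{\sqrt{a^2+\sigma_1}},\qquad\rho_2=\frac b{\sqrt{b^2+\sigma_2}},\qquad t_i=1-\rho_i^2,\qquad\langle\cdot\rangle=(2/\pi)^{3/2}\,\mathbb E[\cdot].$$

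**Lemma A.2.** *For all $p$,*
$$\Phi(p)=\Big\langle\int_0^{\rho_1p_1}\!\!\int_0^{\rho_2p_2}\big(\sigma+|p|^2-s_1^2-s_2^2\big)^{-1/2}ds_2\,ds_1\Big\rangle.\tag{6}$$

*Proof.* Condition on $\sigma,\sigma_1,\sigma_2$. By (5) and $\mathbb Ef=0$, we must compute $\mathbb E[\operatorname{sign}(Z_1)\operatorname{sign}(Z_2)|Z_0|]$ for a centered Gaussian vector. Here $Z_1,Z_2$ are independent and standard, $\operatorname{Var}Z_0=\sigma+|p|^2$, and $s_i=\operatorname{Cov}(Z_0,Z_i)=\rho_ip_i$.

This expectation vanishes when $s_1s_2=0$. Price's theorem [Pri58] says that differentiating in a covariance amounts to differentiating the integrand in the two corresponding variables. So the mixed derivative in $(s_1,s_2)$ is $8$ times the density of $(Z_0,Z_1,Z_2)$ at the origin. Integrating gives (6). ∎

Regard (6) as a function of three separate arguments $p_1,p_2,|p|^2$. Let $N(p)$ and $S(p)$ be its gradient and Hessian in the first two, padded with zeros. Let $-g(p)/2$ be its derivative in the third, so that $\nabla\Phi(p)=N(p)-g(p)p$. With
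$$D(p)^2=\sigma+t_1p_1^2+t_2p_2^2+|p_\perp|^2,\qquad F_i(p)=\sigma+|p|^2-\rho_i^2p_i^2,$$
differentiation gives
$$N_1=\Big\langle\rho_1\arctan\frac{\rho_2p_2}{D}\Big\rangle,\quad N_2=\Big\langle\rho_2\arctan\frac{\rho_1p_1}{D}\Big\rangle,\quad S_{12}=\Big\langle\frac{\rho_1\rho_2}{D}\Big\rangle,\quad S_{ii}=\Big\langle\frac{\rho_1\rho_2}{D}\,\frac{\rho_i^2p_1p_2}{F_i}\Big\rangle.\tag{7}$$

Rescaling the integration variables in (6) gives a second form:
$$\Phi(p)=p_1p_2\int\kappa(V_\tau)\,d\mu=\int\frac{p_1p_2}{\sqrt{\sigma+V_\tau}}\,d\nu,\qquad V_\tau=\tau_1p_1^2+\tau_2p_2^2+|p_\perp|^2.\tag{8}$$
Here $\mu$ is a finite positive measure on $\tau\in(0,1]^2$, and $\nu=\sqrt{2/\pi}\operatorname{law}(\sigma)\otimes\mu$. Since $\tau_i\ge t_i$, all negative moments of $\tau_i$ are finite. In particular,
$$g(p)=2p_1p_2\int|\kappa'(V_\tau)|\,d\mu,\qquad p\cdot\nabla\Phi(p)=2p_1p_2\int\big(\kappa(V_\tau)+V_\tau\kappa'(V_\tau)\big)d\mu.\tag{9}$$
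Both quantities have the sign of $p_1p_2$.

### A.2 The Critical Point Equations

Define
$$\bar\kappa=\frac{\kappa_u+\kappa_v}2,\quad\Delta=\frac{\kappa_v-\kappa_u}2,\quad m_p=\bar\kappa-\kappa_p+g(p),\quad m_q=\bar\kappa-\kappa_q-g(q),\quad\Lambda=\begin{pmatrix}m_p&-\Delta\\-\Delta&m_q\end{pmatrix}.$$
Note that $\Delta$ has the sign of $|u|^2-|v|^2=p\cdot q$. By (4), $\theta$ is critical if and only if
$$m_pp-\Delta q=N(p),\qquad\Delta p-m_qq=N(q).\tag{10}$$
Thus $\det\Lambda=0$ at every non-planar critical point.

For directions $\dot p\perp p$ and $\dot q\perp q$,
$$2\nabla^2\mathcal L[(\dot p,\dot q)]\le m_p|\dot p|^2-2\Delta\,\dot p\cdot\dot q+m_q|\dot q|^2-\dot p^\top S(p)\dot p+\dot q^\top S(q)\dot q.\tag{11}$$
The omitted terms are $4\kappa'(|u|^2)(u\cdot\dot u)^2+4\kappa'(|v|^2)(v\cdot\dot v)^2\le0$.

The loss is invariant under $p\mapsto-p$, under $q\mapsto-q$, and under $(p,q)\mapsto(Rq,Rp)$, where $R$ negates the second coordinate. We may also exchange the first two coordinates together with $a$ and $b$. These symmetries preserve the eigenvalues of $\Lambda$.

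Let $\mathcal Z=\{\theta:u_\parallel=v_\parallel=0,\text{ and }u=0\text{ or }v=0\}$.

**Lemma A.3.** *Every point of $\mathcal Z$ is critical, with exactly two negative Hessian eigenvalues. A critical point outside $\mathcal Z$ has $u\ne0$ and $v\neq0$, and satisfies $p_1p_2>0$ or $q_1q_2<0$.*

*Proof.* The gradient at $(u,0)$ is $(0,-\nabla\Phi(u))$. If it vanishes, then (9) gives $u_1u_2=0$ and $g(u)=0$. So $N(u)=0$, which means $u_\parallel=0$. The converse is clear.

At such a point, the $uu$ block of the Hessian is zero and the $uv$ block is $-S(u)$, which is invertible on the plane. The $vv$ block is $\mathbb E[\tanh^2(u\cdot x)xx^\top]$. The Hessian therefore splits into a planar part of signature $(2,2)$ and a positive semidefinite part. The case $u=0$ is symmetric.

If $u,v\ne0$, then $\theta\cdot\nabla\mathcal L_0>0$. At a critical point this gives $p\cdot\nabla\Phi(p)>q\cdot\nabla\Phi(q)$, and (9) finishes the proof. ∎

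### A.3 Critical Points with the Correct Signs

**Lemma A.4.** *A critical point with $p_1p_2>0>q_1q_2$ belongs to $\Theta^*$.*

*Proof.* By symmetry, assume $p_\parallel>0$, $r_\parallel>0$ for $r=Rq$, and $\Delta\ge0$.

**Part a): The point is planar.** The first coordinates of (10) give $m_pp_1>\Delta r_1$ and $m_qr_1>\Delta p_1$. Hence $\det\Lambda>0$, and $\theta$ is planar.

**Part b): $p=r$.** Put $\alpha_p=\kappa_u-\kappa_p$ and $\alpha_r=\kappa_u-\kappa_r$. Then (10) reads
$$\begin{aligned}\partial_1\Phi(p)&=\alpha_pp_1+\Delta(p_1-r_1),&\partial_1\Phi(r)&=\alpha_rr_1-\Delta(p_1-r_1),\\ \partial_2\Phi(p)&=\alpha_pp_2+\Delta(p_2+r_2),&\partial_2\Phi(r)&=\alpha_rr_2+\Delta(p_2+r_2).\end{aligned}\tag{12}$$
On the positive quadrant, (8) gives
$$\partial_1\Phi(p)=\int p_2\,(\sigma+\tau_2p_2^2)\,(\sigma+V_\tau)^{-3/2}d\nu>0.$$
The integrand decreases in $p_1$. Its elasticity in $p_2$ lies in $[0,3]$. Its elasticity along rays is at most $1$, because $\tau_2p_2^2/(\sigma+\tau_2p_2^2)\le V_\tau/(\sigma+V_\tau)$. The integral inherits these three properties, and so does $\partial_2\Phi$ with the coordinates exchanged.

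Suppose $p\ne r$ and let $k_i=p_i/r_i$. Exchanging $p$ and $r$, assume that $k_1>1$, or that $k_1=1<k_2$. By (12), $\alpha_r>0$.

*Case $k_2\le k_1$.* Here $\partial_1\Phi(p)\le k_1\partial_1\Phi(r)$, so (12) gives $\alpha_p\le\alpha_r$. Thus $|p|\le|r|$, and so $k_2<1$. Monotonicity then gives $\partial_2\Phi(p)\ge\partial_2\Phi(r)$. But by (12) their difference is $\alpha_pp_2-\alpha_rr_2<0$, a contradiction.

*Case $s:=k_2/k_1>1$.* We first show that $\eta:=\alpha_p/\alpha_r\ge k_2$. Since $u_1\ge v_1\ge0$ and $0<u_2<v_2$,
$$\varphi:=\frac{u\cdot v}{|v|^2}\ge\frac{u_2}{v_2}=\frac{k_2-1}{k_2+1}.$$
We have $|p|^2=|u|^2+y_+$ and $|r|^2=|u|^2+y_-$, where $y_\pm=|v|^2(1\pm2\varphi)$. Since $\alpha_r>0$, $\varphi<1/2$. For $Z=\sigma+|u|^2\ge|v|^2$, the function $y\mapsto(Z^{-1/2}-(Z+y)^{-1/2})(Z+y)/y$ is increasing. Therefore
$$\frac{Z^{-1/2}-(Z+y_+)^{-1/2}}{Z^{-1/2}-(Z+y_-)^{-1/2}}\ge\frac{y_+(Z+y_-)}{y_-(Z+y_+)}\ge\frac{(1+2\varphi)(1-\varphi)}{(1-2\varphi)(1+\varphi)}\ge\frac{1+\varphi}{1-\varphi}\ge k_2.$$
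Averaging numerator and denominator over $\sigma$ gives $\eta\ge k_2\ge s$.

Now let $\xi=\Delta(k_1-1)/\alpha_r$. The three properties give $\partial_1\Phi(p)\le k_1s^3\partial_1\Phi(r)$ and $\partial_2\Phi(p)\le k_1\partial_2\Phi(r)$. By (12), these inequalities say
$$\eta k_1+\xi\le k_1s^3(1-\xi),\qquad\eta k_2-k_1\le\xi(k_2+1).$$
Using $\eta\ge s$, we obtain
$$\frac{k_1(s^2-1)}{1+k_1s}\le\xi\le\frac{k_1s(s^2-1)}{1+k_1s^3}.$$
This forces $(s-1)(k_1s^2-1)\le0$, which is false. Hence $p=r$, that is, $u=p_1e_1$ and $v=p_2e_2$.

**Part c): $(p_1,p_2)=(a,b)$.** The point $\theta$ is also critical for the model whose true norms are $(p_1,p_2)$. By (12), both models have the same $\nabla\Phi(p)$. It suffices to show that $(a,b)\mapsto\nabla\Phi(p)$ is injective for fixed planar $p>0$.

Use the variables $X=p_1x_1$ and $Y=p_2x_2$ on $(0,\infty)$. Let $w_1(X)$ and $w_2(Y)$ be their Gaussian densities multiplied by $\tanh(ax_1)$ and $\tanh(bx_2)$. Both are log-concave. Put $W(Y)=\int_Y^\infty w_2$ and
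$$k(X,Y)=\tfrac12\partial_Y\big[\operatorname{lc}(X+Y)-\operatorname{lc}(X-Y)\big]=\frac{\sinh2X}{\cosh2X+\cosh2Y}.$$
Let $I(X)=\int_0^\infty kW\,dY$ and $J(X)=\int_0^\infty k\,Yw_2\,dY$. Folding onto the positive quadrant and integrating by parts gives
$$p_1\partial_1\Phi=4\int_0^\infty w_1\,XI'\,dX,\qquad p_2\partial_2\Phi=4\int_0^\infty w_1J\,dX.$$
Both expressions increase strictly in $a$ and in $b$.

The ratio $Yw_2/W$ is strictly increasing by log-concavity, and $\partial_X\partial_Y\log k>0$. By the monotone likelihood ratio property, $J/I$ is strictly increasing. Next, $I'$ is the convolution of the even log-concave functions $\frac12\operatorname{sech}^2$ and $W(|\cdot|)$, so it is even and log-concave. Its elasticity is therefore non-increasing, and
$$\frac{I(X)}{XI'(X)}=\int_0^1\frac{I'(sX)}{I'(X)}\,ds$$
is non-decreasing. Thus $XI'/J$ is strictly decreasing.

For $a'>a$, the ratio $\tanh(a'x_1)/\tanh(ax_1)$ is strictly decreasing in $x_1>0$. By Chebyshev's association inequality, $\partial_1\Phi/\partial_2\Phi$ increases strictly in $a$. By symmetry it decreases strictly in $b$. So moving $a$ and $b$ weakly in the same direction changes $\partial_1\Phi$, and moving them in opposite directions changes the ratio. This proves injectivity. ∎

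### A.4 Critical Points with the Wrong Signs

At all remaining critical points, the symmetries let us assume
$$q_\parallel\ge0,\qquad\Delta\ge0.\tag{13}$$

**Lemma A.5.** *Suppose a critical point satisfies (13), $q_\parallel\ne0$ and $\Lambda\succeq0$. Then $\Delta,m_p,m_q>0$ and $p_\parallel>0$. Moreover, $\lambda:=m_p/\Delta$ satisfies*
$$\lambda>1,\qquad p\cdot q<\lambda|q|^2.\tag{14}$$

*Proof.* By (10), $\Delta p_\parallel=N(q)+m_qq_\parallel$ is nonnegative and nonzero. So $\Delta>0$, and then $m_p,m_q>0$ and $p_\parallel>0$.

If $\lambda\le1$, then $m_p\le\Delta\le m_q$. Since $\bar\kappa-\Delta=\kappa_u$, $g(p)>0$ and $g(q)\ge0$, this gives $|p|<|u|\le|q|$. But (10) also gives $\Delta\,p\cdot q\ge m_q|q|^2\ge\Delta|q|^2$, so $|p|\ge|q|$. Hence $\lambda>1$.

Let $\xi=p\cdot q/|q|^2$. We may assume $\xi>1$. Since $\lambda\ge\Delta/m_q$, it suffices to prove $m_q<\Delta/\xi$. Put $s=(\xi-1)/2$, and let $\varepsilon\in(0,1)$ be the value of $-2V\kappa'/\kappa$ at $V=|q|^2$. Taking the inner product of the second equation in (10) with $q$ gives
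$$\psi:=\frac{q\cdot\nabla\Phi(q)}{|q|^2}=\Delta(\xi-1)+\kappa_q-\kappa_u,\qquad m_q=\Delta\xi-\psi-g(q).$$
Since $V_\tau\le|q|^2$, Lemma A.1 and (9) give $g(q)\ge\psi\varepsilon/(2-\varepsilon)$. It therefore suffices to show $\psi>(1-\varepsilon/2)\Delta(\xi-1/\xi)$, which rearranges to
$$\kappa_q>(1-\gamma)\kappa_u+\gamma\kappa_v,\qquad\gamma:=s\big[(1-\varepsilon/2)(1+1/\xi)-1\big].\tag{15}$$
Note that $\gamma<(1-\varepsilon)s$ and $\gamma<s/\xi<1$.

Projecting on $q$ shows $|u|\ge(1+s)|q|$ and $|v|\ge s|q|$. The tangent at $|q|$ to the convex function in Lemma A.1 then yields
$$\kappa_u\le\frac{\kappa_q}{1+\varepsilon s},\qquad\kappa_v\le\frac{\kappa_q}{1-\varepsilon+\varepsilon s}.$$
If $\gamma\le0$, (15) follows from $\kappa_u<\min(\kappa_q,\kappa_v)$. If $\gamma>0$, its right side is at most $\kappa_q$ times
$$\frac{1-\gamma}{1+\varepsilon s}+\frac{\gamma}{1-\varepsilon+\varepsilon s}<1-\frac s{1+\varepsilon s}+\frac{(1-\varepsilon)s}{1-\varepsilon+\varepsilon s}\le1,$$
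where we increased $\gamma$ to $(1-\varepsilon)s$. ∎

**Lemma A.6.** *A planar critical point outside $\{0\}\cup\Theta^*$ has $\det\Lambda<0$ and is a strict saddle.*

*Proof.* By Lemma A.3 and symmetry, we may first assume $p_1p_2>0$. Then $m_p|p|^2=p\cdot N(p)+\Delta\,p\cdot q>0$. So $\Lambda$ has a positive eigenvalue.

Now normalize by (13) instead, and suppose $\Lambda\succeq0$. If $q=0$, then $m_q=\bar\kappa-1<0$, which is impossible. So Lemma A.5 applies. By (10),
$$\Delta N(p)-m_pN(q)=(\det\Lambda)\,q\ge0,\tag{16}$$
and hence $N(p)\ge\lambda N(q)$.

Let $k$ be the minimum of $p_i/q_i$ over the indices with $q_i>0$, attained at $i=1$, say. By (14), $k<\lambda$. Since $p\ge kq$,
$$\frac{p_1}{D(p)}\le\frac{kq_1}{D(kq)}\le\max(1,k)\frac{q_1}{D(q)}.$$
By (7) and concavity of $\arctan$, $N_2(p)\le\max(1,k)N_2(q)<\lambda N_2(q)$. This is a contradiction.

Thus $\Lambda$ is indefinite, and (11) gives negative curvature with $\dot p,\dot q$ parallel to $e_3$. ∎

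**Lemma A.7.** *Every non-planar critical point is a strict saddle.*

*Proof.* Suppose its Hessian is positive semidefinite. By Lemmas A.3 and A.4, it lies outside $\mathcal Z$ and we may assume (13).

If $q_\parallel=0$, then $p_\parallel\ne0$, and (10) gives $\Delta=0$ and $m_qq=0$. So $m_q=0$, or else $q=0$ and $m_q=\bar\kappa-1<0$. In both cases $\dot p=0$, $\dot q=e_1-e_2$ makes (11) negative. Hence $q_\parallel\ne0$.

**Part a): A candidate direction.** For $\dot q=(q_2,-q_1,0)$, (7) gives $\dot q^\top S(q)\dot q\le0$, because $F_1(q)>q_2^2$ and $F_2(q)>q_1^2$. So $m_q\ge0$ by (11), and then $\Delta>0$ by (10). As $\det\Lambda=0$, we get $\Lambda\succeq0$, and Lemma A.5 applies. By (10) and (16),
$$q_\perp=\lambda p_\perp\neq0,\qquad N(p)=\lambda N(q),\qquad\ell:=\lambda p-q=N(q)/m_q.\tag{17}$$
Since $p_\parallel>0$, it follows that $q_\parallel>0$ and $\ell_\parallel>0$.

Rotate so that $q_\perp=q_3e_3$, and write $\lambda p=(k_1q_1,k_2q_2,q_3)$. By symmetry assume $k_2\ge k_1>1$, and put
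$$\zeta=\frac{\ell_2q_1}{\ell_1q_2}=\frac{k_2-1}{k_1-1}\ge1.$$
We have $\lambda D(p)\ge D(q)$. So (7) gives $N_2(p)\le k_1N_2(q)$, which means $\lambda\le k_1$.

Choose $w=(\ell_2,-\ell_1,w_3)$ orthogonal to $q$. It is orthogonal to $\ell$, and hence to $p$. Take $\dot q=w$ and $\dot p=w/\lambda$. The first three terms of (11) cancel, and the rest equals
$$\ell_1\ell_2\Big\langle\rho_1\rho_2\Big[\frac{2-B(p)}{\lambda^2D(p)}-\frac{2-B(q)}{D(q)}\Big]\Big\rangle,\qquad B(r):=r_1r_2\Big[\frac{\ell_2\rho_1^2}{\ell_1F_1(r)}+\frac{\ell_1\rho_2^2}{\ell_2F_2(r)}\Big].\tag{18}$$

**Part b): Two sufficient inequalities.** We claim that (18) is negative if
$$(\zeta-1)q_2^2\le2q_3^2\qquad\text{and}\qquad k_2(k_2-k_1)q_2^2\le(k_1k_2-1)q_3^2.\tag{19}$$
The first inequality gives
$$B(q)<\frac{\zeta q_2^2}{q_2^2+q_3^2}+\frac1\zeta\le\frac{2\zeta}{\zeta+1}+\frac1\zeta\le2.$$
Expanding $F_i$ and using the second gives, for $i=1,2$,
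$$k_1k_2F_i(q)-\lambda^2F_i(p)\ge(k_1k_2-\lambda^2)\sigma+(k_1k_2-1)q_3^2-k_2(k_2-k_1)q_2^2\ge0.$$
Hence $B(p)\ge B(q)$. Since $\lambda^2D(p)>D(q)$, the claim follows. It remains to prove (19).

**Part c): Either $k_1\ge\lambda^2$ or $q_1^2\le2q_3^2$.** Suppose both fail. For $k\in[1,k_1]$, define
$$H=k(\sigma+t_2q_2^2)+q_3^2,\qquad Y=\frac{kq_1}{\sqrt H},\qquad\vartheta(k)=\arctan\frac{\rho_1kq_1}{\sqrt{H+t_1k^2q_1^2}}.$$
Then $N_2(q)=\langle\rho_2\vartheta(1)\rangle$. Also $N_2(p)\le\langle\rho_2\vartheta(k_1)\rangle$, because $\lambda^2$ and $k_2^2$ exceed $k_1$.

We have $\sin\vartheta=\rho_1Y/\sqrt{1+Y^2}$, so $\vartheta\le\arctan Y$. The elasticity of $\vartheta$ is
$$\frac{\tan\vartheta}{\vartheta}\cdot\frac{1+q_3^2/H}{2(1+Y^2)}\le\frac{1+\min(1,Y^2/2)}{2\,j(Y^2)},\qquad j(Y^2):=\frac{(1+Y^2)\arctan Y}{Y}=\int_0^1\frac{1+Y^2}{1+s^2Y^2}\,ds.$$
The function $j$ is increasing and concave, with $j(0)=1$ and $j(2)=3\arctan(\sqrt2)/\sqrt2>2$. The elasticity is therefore at most $1/2$. This gives $N_2(p)\le\sqrt{k_1}\,N_2(q)<\lambda N_2(q)$, contradicting (17).

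**Part d): Proof of (19).** Suppose first that $k_1\ge\lambda^2$. Then (14) gives $k_1q_1^2+k_2q_2^2+q_3^2<k_1|q|^2$. So $(k_2-k_1)q_2^2<(k_1-1)q_3^2$, which implies both inequalities.

Suppose next that $q_1^2\le2q_3^2$. For $r\in\{p,q\}$, (17) gives
$$\omega(r):=\frac{r_2\ell_2}{r_1\ell_1}=\frac{r_2N_2(r)}{r_1N_1(r)}.$$
Put $Y_i=\rho_ir_i/D(r)$. By (7), the ratio of the two integrands on the right is $(\arctan Y_1/Y_1)/(\arctan Y_2/Y_2)$. This is at most $1$ if $Y_1\ge Y_2$. Otherwise it is at most $\sqrt{(1+Y_2^2)/(1+Y_1^2)}=\sqrt{F_1/F_2}$, because $\vartheta/\sin\vartheta$ is increasing. Since $F_1\le F_2+r_2^2$ and $F_2\ge r_1^2$,
$$\omega(r)^2\le1+r_2^2/r_1^2.$$

At $r=q$ this gives $\zeta q_2^2/q_1^2\le1+q_2^2/q_1^2$. So $(\zeta-1)q_2^2\le q_1^2\le2q_3^2$.

At $r=p$ we have $p_2/p_1\le\ell_2/\ell_1$, so $\omega(p)^2\le1+\omega(p)$ and $\omega(p)\le2$. This means
$$k_2(k_2-1)q_2^2\le2k_1(k_1-1)q_1^2\le4k_1(k_1-1)q_3^2.$$
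Multiplying by $(k_2-k_1)/(k_2-1)=1-1/\zeta\le\zeta/4$, we get
$$k_2(k_2-k_1)q_2^2\le k_1(k_2-1)q_3^2\le(k_1k_2-1)q_3^2.$$
Thus (19) holds, and (18) contradicts positive semidefiniteness. ∎

**Proof of Theorem 4.1.** Lemmas A.3, A.6 and A.7 cover all critical points outside $\Theta^*$. At $\theta^*$, the Hessian is the Fisher form $\mathbb E[\dot h^2/(1-f^2)]$. It vanishes in a direction $(\dot u,\dot v)$ only if
$$\sinh(2bx_2)\,\dot u\cdot x+\sinh(2ax_1)\,\dot v\cdot x=0\qquad\text{for all }x.$$
Letting $x_2\to\infty$ with the other coordinates fixed gives $\dot u=0$, and then $\dot v=0$. ∎

## B Convergence of EM: Proof of Theorem 4.2

By rotational symmetry, the population iterates stay in any four-dimensional subspace containing $e_1,e_2,u^0,v^0$. There they follow the map $T$ for $d=4$. We therefore take $d=4$ until Appendix B.3. Constants depend only on $a$, $b$ and a bound $R_0$ on $|\theta^0|$.

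### B.1 The Iterates Are Bounded

**Lemma B.1.** *All trajectories with $|\theta^0|\le R_0$ stay in one compact ball $\mathcal K$.*

*Proof.* We have $\mathcal L\ge-\log2-\frac12\mathbb E[(1-|f|)\log(1-|h_\theta|)]$. This tends to infinity, uniformly in the directions, as $\min(|u|,|v|)\to\infty$. So (2) gives $\min(|u^t|,|v^t|)\le W_0$ for a constant $W_0$, and $\sum_t|\nabla\mathcal L(\theta^t)|^2\le C$.

Write $T\theta=(u^+,v^+)$. We show that, for $|v|\le W_0$ and $|u|$ large enough,
$$W_0<|u^+|\le|u|+C|\nabla_v\mathcal L(\theta)|^2.\tag{20}$$
The same holds with $u$ and $v$ exchanged. Thus, outside a fixed ball, $\max(|u^t|,|v^t|)$ grows by at most $C|\nabla\mathcal L(\theta^t)|^2$ per step. Since $T$ is bounded on that ball, the lemma follows.

Let $\epsilon=1/|u|$, $n=\epsilon u$, and $v=v_nn+v'$ with $v'\perp n$. Put $\Gamma(s)=s\kappa(s^2)$ and $\Gamma_\infty=\sqrt{2/\pi}$. For large $s$, $\Gamma(s)=\Gamma_\infty-O(s^{-2})$ and $\Gamma'(s)\asymp s^{-3}$. By (1), $\Gamma(|u^+|)=|P|$, where $P=\nabla_u\Psi$.

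By (5), (8) and the moment bounds, $A_0(u)$ is $\Gamma_\infty|u|$ plus a constant plus a remainder. Likewise, $\Phi$ is a smooth $1$-homogeneous function plus a remainder. The $k$-th derivatives of both remainders are $O(\epsilon^{k+1})$. Taylor's formula gives
$$P=\Gamma(|u|)\,n+\nabla^2\Phi(u)v+\tfrac12\nabla^3A_0(u)[v,v]+\tfrac16\nabla^4\Phi(u)[v,v,v]+O(\epsilon^4|v|^2).$$

*The component along $n$.* We have $n^\top\nabla^2\Phi(u)v=\epsilon\,v\cdot\nabla\chi(u)$, where
$$\chi(u)=u\cdot\nabla\Phi(u)-\Phi(u)=\int\sigma u_1u_2(\sigma+V_\tau)^{-3/2}d\nu.$$
Here $|\nabla\chi|\le C\epsilon^2|n_\parallel|$, and $n\cdot\nabla\chi=-K_1\epsilon^2n_1n_2$ with $K_1\asymp1$. Using homogeneity in the other two terms,
$$n\cdot P=\Gamma(|u|)-\tfrac12\Gamma_\infty\epsilon^2|v'|^2-K_1\epsilon^3v_nn_1n_2+O\big(\epsilon^3|v'|(|v|+|n_\parallel|)+\epsilon^4|v|^2\big).$$

*The component $P'$ orthogonal to $n$.* For a unit vector $e\perp n$,
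$$|e^\top\nabla^2\Phi(u)e|\le\mathbb E\big[|f|\operatorname{sech}^2(u\cdot x)(e\cdot x)^2\big]\le(1-c)\Gamma_\infty\epsilon.$$
Indeed, without $|f|$ the expectation is $\kappa_u\le\Gamma_\infty\epsilon$, and $1-|f|$ is bounded below on $\{|x|\le3\}$. Thus $|P'|\le(1-c)\Gamma_\infty\epsilon|v'|+C\epsilon^2|v|$.

Combining the two components through $|P|\le n\cdot P+|P'|^2/(2\,n\cdot P)$ gives
$$\frac{|P|-\Gamma(|u|)}{\epsilon^{3}}\le-\frac c\epsilon|v'|^2-K_1v_nn_1n_2+C|v'|(|v|+|n_\parallel|)+C\epsilon|v|^2.\tag{21}$$

*The sign of the second term.* Let $E=\nabla_v\mathcal L$. By (4), $\nabla\Phi(u)=\kappa_vv-E+O(\epsilon|v|)$. By (9), $n\cdot\nabla\Phi(u)=K_2n_1n_2$ with $K_2\asymp1$. Hence
$$K_1v_nn_1n_2\ge cv_n^2-C|E|^2-C\epsilon|v|^2.$$
Also, $|N(u)|\ge c|n_\parallel|$ by (7), and $|g(u)u|\le C|n_1n_2|\le C|\nabla\Phi(u)|$. Therefore $|n_\parallel|\le C|\nabla\Phi(u)|\le C(|v|+|E|)$.

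For small $\epsilon$, Young's inequality now bounds the right side of (21) by $C|E|^2$. Since $E$ is bounded and $\Gamma'(s)\asymp s^{-3}$, this is the upper bound in (20). The lower bound follows from $|P|\ge\Gamma_\infty-C\epsilon^2$. ∎

### B.2 Escape from the Saddles

Call a set $\mathcal U$ *transient* if, for all $m$,
$$\operatorname{Leb}\{\theta:\ \theta,T\theta,\dots,T^m\theta\in\mathcal U\}\le Ce^{-cm}.$$
By (2), every non-critical point has a transient neighborhood.

**Lemma B.2.** *Let $\mathcal C$ be a compact set of critical points and let $\gamma>1$. Suppose that at each point of $\mathcal C$, $M$ has an eigenvalue above $\gamma$ and none equal to $\gamma$. Then $\mathcal C$ has a transient neighborhood.*

*Proof.* Let $Q_\theta(\xi)=\xi^\top(\nabla^2\Psi(\theta)-\gamma\nabla^2A(\theta))\xi$. At $\theta\in\mathcal C$, use a $\nabla^2A$-orthonormal eigenbasis of $M$, with eigenvalues $\mu_i$. Then
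$$Q_\theta(M\xi)-\gamma^2Q_\theta(\xi)=\sum_i(\mu_i-\gamma)^2(\mu_i+\gamma)\xi_i^2\ge2c|\xi|^2.\tag{22}$$
By continuity there is $r_0>0$ with the following property. For $\theta$ within $r_0$ of $\mathcal C$ and $|\xi|\le r_0$, the difference $\xi^+=T(\theta+\xi)-T\theta$ satisfies
$$Q_{T\theta}(\xi^+)\ge\gamma^2Q_\theta(\xi)+c|\xi|^2.\tag{23}$$

Let $\mathcal U$ be the $r$-neighborhood of $\mathcal C$, with $r\ll r_0^2$. On $\mathcal U$, $T$ moves points by at most $Cr$. So if $\theta,\theta+\xi\in\mathcal U$, then $Q_{T\theta}(\xi^+)\le Q_\theta(\xi)+Cr$. If also $Q_\theta(\xi)\ge0$, then (23) forces $|\xi|\le C\sqrt r$, and thus $|\xi^+|\le r_0$. We can therefore iterate (23). Two such orbits that stay in $\mathcal U$ for $m$ steps must have $Q_\theta(\xi)\le C\gamma^{-2m}$.

Cover $\mathcal U$ by finitely many balls of diameter at most $r_0$, on each of which a fixed unit vector $e$ has $Q_\theta(e)\ge c$. Within such a ball, each line parallel to $e$ meets the points that stay $m$ steps in a set of diameter at most $C\gamma^{-m}$. Fubini's theorem finishes the proof. ∎

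In particular, every strict saddle has a transient neighborhood. We need more at the points where analyticity may fail.

**Lemma B.3.** *There are disjoint compact sets $\mathcal X_1,\mathcal X_2,\mathcal X_3$, each with a transient neighborhood, such that $\mathcal L$ is analytic near every critical point in $\mathcal K$ outside these sets and $\Theta^*$.*

*Proof.* The function $\kappa$ extends to a bounded holomorphic function on $\operatorname{Re}V>0$. By (4) and (8), $\mathcal L$ is analytic wherever $u,v,p_\perp,q_\perp$ are all nonzero. By Lemma A.3, the remaining critical points in $\mathcal K\setminus\Theta^*$ form the following three sets.

**Part a): $\mathcal X_1=\mathcal Z\cap\mathcal K$.** By Lemma A.3 and (3), exactly two eigenvalues of $M$ exceed $1$ at each point. By compactness, Lemma B.2 applies with $\gamma$ close to $1$.

**Part b): $\mathcal X_2$, the planar critical points outside $\{0\}\cup\Theta^*$.** This set is compact, because the excluded points are non-degenerate critical points of the planar restriction of $\mathcal L$.

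Let $Y$ be the $2\times2$ matrix with rows $u_\perp,v_\perp$. By Stein's lemma and (1), $Y^+=K(T\theta)^{-1}\Sigma(\theta)Y$, where
$$K=\operatorname{diag}(\kappa_u,\kappa_v),\qquad\Sigma=\mathbb E\Big[\operatorname{sech}^2((u+yv)\cdot x)\begin{pmatrix}1&y\\y&1\end{pmatrix}\Big].$$
On $\mathcal X_2$, $K-\Sigma$ is the Hessian of $\mathcal L$ in $(u_3,v_3)$, so it is congruent to $\Lambda$. By Lemma A.6, $K^{-1}\Sigma$ has one eigenvalue below $1$ and one above a fixed $\gamma>1$.

Apply the computation (22) to the form $\Sigma-\gamma K$. It shows that, along an orbit staying near $\mathcal X_2$ for $m$ steps, the product of the matrices $K^{-1}\Sigma$ has norm at least $c\gamma^m$. Since $Y$ stays bounded, its initial least singular value is at most $C\gamma^{-m}$. Such initial points have measure $O(\gamma^{-m})$.

**Part c): $\mathcal X_3$, the critical points where exactly one of $p_\perp,q_\perp$ vanishes.** Say $p_\perp=0\ne q_\perp$. Then (10) gives in turn $\Delta=0$, $m_q=0$ and $q_\parallel=0$. Hence $|u|=|v|=|q|$ and $|p|^2=3|q|^2$. By Lemma A.3 we may take $p_\parallel>0$, and
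$$\nabla\Phi(p)=\big(\kappa(|p|^2/3)-\kappa(|p|^2)\big)p.\tag{24}$$
By (8), $\Phi$ is analytic on the open planar quadrant. Along a quarter circle from $e_1$ to $e_2$, the formula after (12) shows that $\partial_1\Phi/p_1$ increases from $0$ and $\partial_2\Phi/p_2$ decreases to $0$, with nonzero derivatives. They agree at exactly one angle, which is analytic in the radius.

So (24) reduces to one analytic equation in $|p|$. It fails for small $|p|$, because the product of the two ratios tends to $S_{12}(0)^2>0$ while the coefficient in (24) tends to $0$. It therefore has finitely many solutions in $\mathcal K$. Thus $\mathcal X_3$ is a finite union of circles, obtained by rotating the last two coordinates. The spectrum of $M$ is constant on each circle, and Lemma B.2 applies. ∎

### B.3 Completing the Proof

By Theorem 4.1 and (3), each point of $\Theta^*$ has a small open neighborhood on which $T$ is a contraction in the norm given by $\nabla^2A$ at that point. Let $\mathcal B$ be the union of these four invariant neighborhoods.

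**Part a): Each trajectory has boundedly many episodes.** Choose $r$ so that the $r$-neighborhoods of the $\mathcal X_j$ are transient and disjoint. Let $\mathcal Y$ be the compact set of points of $\mathcal K\setminus\mathcal B$ at distance at least $r/4$ from all the $\mathcal X_j$.

We claim that the steps starting in $\mathcal Y$ have total length at most $C$. On $\mathcal K$, (1) gives $|T\theta-\theta|\le C|\nabla\mathcal L(\theta)|$, and hence $|\nabla\mathcal L(T\theta)|\le C|\nabla\mathcal L(\theta)|$. Near a critical point in $\mathcal Y$ with value $\mathcal L_c$, the Łojasiewicz inequality for analytic functions gives $|\mathcal L-\mathcal L_c|^\beta\le C|\nabla\mathcal L|$ for some $\beta\in(0,1)$. Applying it at $\theta$ and $T\theta$, and using (2),
$$|T\theta-\theta|\le C\int_{\mathcal L(T\theta)}^{\mathcal L(\theta)}|s-\mathcal L_c|^{-\beta}ds.$$
Near a non-critical point the same bound holds with $\beta=0$. The intervals of integration of different steps do not overlap, so a finite cover of $\mathcal Y$ proves the claim.

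By Theorem 4.1 and Lemma B.2, $\mathcal Y$ has a finite cover by transient open sets. Choose $\eta\le r/8$ so that the $\eta$-ball around each point of $\mathcal Y$ lies in one of them. Split the trajectory, until it reaches $\mathcal B$, into *episodes*:

- An episode starting within $r/2$ of some $\mathcal X_j$ lasts until the trajectory leaves the $r$-neighborhood of $\mathcal X_j$.
- Any other episode lasts until the trajectory leaves the $\eta$-ball around its starting point.

A completed episode contains either a step longer than $\eta$, or steps starting in $\mathcal Y$ of total length at least $\eta$. The squared step lengths have a bounded sum by (2). So the number of episodes is at most a constant $J$. Each episode stays in one of finitely many fixed transient sets.

**Part b): Each episode is short.** Now let $d\ge4$ and $\theta^0\sim\mathcal N(0,I_{2d}/d)$. Express $u^0_\perp,v^0_\perp$ in a uniformly random orthonormal basis of their span, and multiply by $\sqrt d$. By the Wishart formula, the resulting $2\times2$ matrix $Y$ has density
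$$\frac{|\det Y|^{d-4}\,e^{-\|Y\|_F^2/2}}{(2\pi)^2\,(d-4)!}\le(2\pi)^{-2},$$
where we used $|\det Y|\le\|Y\|_F^2/2$. So the reduced starting point in $\mathbb R^8$ has density at most $d^4$.

The map $T$ is injective, and its Jacobian determinant is bounded below on $\mathcal K$. On the event $|\theta^0|\le R_0$, the density of $\theta^t$ is therefore at most $d^4e^{Ct}$. The probability that this event holds and an episode starts at time $t$ and lasts more than $m$ steps is at most $Cd^4e^{Ct-cm}$.

Take $m=C'(t+\log(d/\delta))$ and sum over $t$. Outside an event of probability $\delta$, every episode starting at a time $t$ ends by time $C(t+\log(d/\delta))$. After at most $J$ episodes, and hence by time $t_1=C\log(d/\delta)$, the trajectory is in $\mathcal B$.

Since $\mathbb P(|\theta^0|>3)\le e^{-d}$, taking $R_0=3$ proves statement 2. Letting $\delta\to0$ for each integer $R_0$ proves statement 1.

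**Part c): Finite samples.** Let $\hat A,\hat\Psi$ be the empirical versions of $A,\Psi$. Their directional derivatives are averages of variables with bounded sub-Gaussian norm. Their gradients are Lipschitz with constant at most twice the norm of the sample covariance. A union bound over $1/n$-nets of parameters and directions shows that, with probability at least $1-\delta$, on a fixed large ball,
$$|\nabla\hat A-\nabla A|+|\nabla\hat\Psi-\nabla\Psi|\le\epsilon_n:=C\sqrt{d\log n/n}.$$
On bounded sets, $A$ is strongly convex and $T$ is Lipschitz, with constants independent of $d$. The convex sample M-step objective thus has an outward gradient on the sphere of radius $C\epsilon_n$ around $T\theta$. So the sample update exists and lies within $C\epsilon_n$ of $T\theta$.

By induction, $|\hat\theta^t-\theta^t|\le C^t\epsilon_n$ for as long as this is at most $1$. For $n\ge(d/\delta)^C$ with $C$ large, the sample iterate is deep inside a contraction neighborhood at time $t_1+O(1)$. The spectrum of $M(\theta^*)$ and the bounds on third derivatives do not depend on $d$, so neither does the size of this neighborhood. Contraction with additive error $C\epsilon_n$ gives statement 3. ∎

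## C Spurious Minimizers: Proof of Theorem 4.3

Let $u^*=a\hat u$ and $v^*=b\hat v$, for unit vectors with $\varrho=\hat u\cdot\hat v$ and $0<|\varrho|<1$. Put $X=\hat u\cdot x$ and $Y=\hat v\cdot x$. Norms and inner products of functions are those of Gaussian $L^2$.

For fixed $a$ and $b\to0$, the function $2(ab)^{-2}\mathcal L(a\tilde u,b\tilde v)$ converges locally in $C^2$, up to an additive constant, to
$$\mathcal F_a(\tilde u,\tilde v)=a^{-2}\big\|\tanh(a\,\tilde u\cdot x)\,\tilde v\cdot x-\tanh(aX)\,Y\big\|^2.$$
Non-degenerate local minimizers persist under $C^2$ perturbations, so we look for one of $\mathcal F_a$. As $a\to0$, we have $\mathcal F_a=\|P_0+a^2P_1+O(a^4)\|^2$, smoothly in the parameters, where
$$P_0=(\tilde u\cdot x)(\tilde v\cdot x)-XY,\qquad P_1=-\tfrac13\big[(\tilde u\cdot x)^3(\tilde v\cdot x)-X^3Y\big].$$

The function $P_0$ vanishes on the curve $(\tilde u,\tilde v)=(k\hat v,\hat u/k)$, $k>0$. Since $X$ and $Y$ are linearly independent, the kernel of its derivative there is the tangent to the curve. The range is $\mathcal R=\{X\,\xi\cdot x+Y\,\xi'\cdot x:\ \xi,\xi'\in\mathbb R^d\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. Minimizing over the normal directions by the implicit function theorem leaves the function
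$$\frac{a^4}9\Big(\big\|\Pi(k^2XY^3-X^3Y)\big\|^2+O(a^2)\Big),\tag{25}$$
with an error that is locally uniform in $C^2$ in $k$.

Consider the even polynomials of degree at most four on the plane of $\hat u,\hat v$. Those orthogonal to $\mathcal R$ are spanned by the Hermite polynomials of degree four and by $e=4-|x_\parallel|^2$, where $x_\parallel$ is the projection onto this plane. We have $\|e\|^2=8$, and $X^3Y$ and $XY^3$ both have inner product $-6\varrho$ with $e$. Wick's formula for the degree-four parts gives
$$\|\Pi XY^3\|^2=6+18\varrho^2+\tfrac92\varrho^2,\qquad\big(\Pi XY^3,\Pi X^3Y\big)=6\varrho^4+18\varrho^2+\tfrac92\varrho^2.$$
So the leading term of (25) has a non-degenerate minimum at
$$k^2=\varrho^2\,\frac{15+4\varrho^2}{4+15\varrho^2}.$$
This is positive exactly when $\varrho\ne0$.

Choosing $a$ small and then $b\ll a$ gives a local minimizer of $\mathcal L$ with positive definite Hessian and $u/a$ close to $k\hat v$. It is not in $\Theta^*$. Comparing Taylor terms of degrees two and four shows that $h_\theta=f$ only on $\Theta^*$, so the minimizer is not global. By (3), it attracts EM. ∎

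## D Missing Information: Proof of Theorem 5.1

Averaging over $y$ gives
$$s(x):=\mathbb E[\operatorname{sech}^2(ax_1+ybx_2)\mid x]=\frac1{\cosh^2(ax_1)+\sinh^2(bx_2)}.$$
The matrices $\mathbb E[s\,xx^\top]$ and $\nabla^2A_0(u^*)$ are diagonal. For $a,b\ge1$, rescaling $x_1$ and $x_2$ shows that, up to absolute constants,
$$\mathbb E[s\,xx^\top]\asymp\frac1{ab}\operatorname{diag}(a^{-2},b^{-2},1,\dots,1),\qquad\nabla^2A_0(u^*)\asymp\frac1a\operatorname{diag}(a^{-2},1,\dots,1).$$
The first matrix is the $uu$ block of $\nabla^2\Psi(\theta^*)$. Its largest eigenvalue relative to the second is of order $1/b$. Symmetrically, the $vv$ blocks give order $1/a$. A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Hence $\lambda_{\max}(M(\theta^*))\asymp1/\min(a,b)$.

For the gradient methods, suppose $a\ge b$, and let $H=\nabla^2\mathcal L(\theta^*)$. Its diagonal entry for $u_1$ is at most $C/a^3$. Its entry for $u_3$ is $\mathbb E[\operatorname{sech}^2(ax_1)-s]$. This is at least $c/a$, as one sees by restricting the nonnegative integrand to $\{|ax_1|\le1\le|x_2|\}$.

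Let $\mathsf D$ be the diagonal matrix of step sizes, with entry $\eta$ on the $u$ block. The Jacobian is similar to $I-\mathsf D^{1/2}H\mathsf D^{1/2}$. If its spectral radius exceeds $1$, there is nothing to prove. Otherwise the $u_3$ entry gives $\eta c/a\le2$. The $u_1$ entry then shows that the Jacobian has an eigenvalue at least $1-C\eta/a^3\ge1-C/a^2$. ∎
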